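\documentclass[11pt,reqno]{amsart}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}

\begin{document}
\title{Spurious attractors in stable control problems with negative discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nakamura steers a planar oscillator to rest by the state--costate system of a negatively discounted control problem, and divides its phase space into four regions under a non-recurrence assumption. We determine how far this assumption can be removed when the controlled equation of the Bonhoeffer--van der Pol model is perturbed. At his parameter values, one smooth perturbation, arbitrarily small in $C^0$, produces for every discount rate $\rho>0$ infinite entropy and infinitely many attracting closed orbits on which the control never vanishes. One perturbation small in $C^{1,\alpha}$, $\alpha<1$, produces at least a prescribed number of such orbits for every $\rho>4/15$. Neither changes the fixed points or the uncontrolled attractors. In contrast, if the perturbation and its gradient are bounded by $1$ and its second derivatives by $M$, no such orbits exist once $\rho\ge C(1+M^2)$. The division into four regions then holds whenever the planar system is hyperbolically bistable. A matching lower bound shows that the order $M^2$ cannot be improved.
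\end{abstract}
\maketitle

\section{Problems and main theorems}

A neuron model may have both a stable rest state and a stable oscillation, and one would like to switch off the oscillation by a stimulus that itself dies out. Let $F=(f,g)$ be a smooth vector field in the variables $z=(x,y)$. Nakamura \cite{N} proposed to generate the stimulus $q_1$ by
\begin{equation}\tag{$\ast$}
\dot z=F(z)+(q_1,0),\qquad \dot q=-[\rho I+D_F(z)^T]q,\qquad q=(q_1,q_2).
\end{equation}
This is the state--costate system for the negatively discounted cost $\frac12\int e^{\rho t}q_1^2\,dt$, where $\rho>0$. His example is the Bonhoeffer--van der Pol (BvP) model
\begin{equation}\label{bvp}
f=c(x-x^3/3+y-r),\qquad g=-(x-a+by)/c,\qquad b,c>0.
\end{equation}

Suppose that $F$ has a stable fixed point $z_*$ and a stable limit cycle $\gamma^s$. Say that $(\ast)$ has the \emph{four-region property} if there are four disjoint connected open sets, with dense union in $\R^4$, such that orbits converge to $(z_*,0)$ in one, converge to $\gamma^s\times\{0\}$ in another, and tend to infinity in the other two. Theorem B of \cite{N} asserts this property under assumptions (A1)--(A5) and (AA), recalled below. The last one simply excludes unwanted recurrence. Whether closed or chaotic orbits appear without such assumptions is left open in \cite[Remark 3.5]{N}. For the BvP model, (A5) fails and (AA) is not verified. This suggests two problems.

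\begin{problem}
Can the four-region property be deduced from (A1)--(A4), at least for a suitable choice of $\rho$?
\end{problem}

\begin{problem}
Does it hold for the BvP model and its perturbations, and how large must $\rho$ be?
\end{problem}

Write $(\ast)_\psi$ for the system $(\ast)$ of the field $F_\psi=(f+\psi,g)$. We call a smooth function $\psi$ \emph{hidden} if it vanishes on a neighbourhood of the nullcline $\{g=0\}$. Every fixed point of $(\ast)$ lies over this nullcline. Hence a hidden perturbation changes neither the fixed points nor the system near them, for any $\rho$. A \emph{spurious cycle} is a hyperbolic attracting closed orbit on which $q_1$ never vanishes. One spurious cycle already rules out the four-region property.

Our first theorem gives a negative answer to Problem 1, with one perturbation serving all discount rates at once.

\begin{maintheorem}\label{A}
Let $F$ be smooth, and let $\cC\subset\{g=0\}$ be a properly embedded smooth half-line on which $fg_x\ne0$. Let $\mathcal O$ be an open neighbourhood of $\cC$, and let $\varepsilon:\R^2\to(0,\infty)$ be continuous.
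\begin{enumerate}
\item[(i)] There is a hidden $\psi$, supported in $\mathcal O$ and with $|\psi|<\varepsilon$, such that for every $\rho>0$ the system $(\ast)_\psi$ has infinitely many spurious cycles and infinite entropy.
\item[(ii)] Let $N\ge1$, and let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing with $\omega(s)/s\to\infty$ as $s\to0$. There is a hidden $\psi$, supported in $\mathcal O$ and with
\[
|\psi|+|\nabla\psi|<\varepsilon,\qquad |\nabla\psi(z)-\nabla\psi(z')|\le\omega(|z-z'|)\quad(z\ne z'),
\]
such that $(\ast)_\psi$ has at least $N$ spurious cycles and entropy at least $N$, for every $\rho>0$ such that $\det[\rho I+D_F]$ vanishes somewhere on $\cC$.
\end{enumerate}
\end{maintheorem}

In Section 4 we apply this to the BvP model at the parameters of \cite{N}. The resulting examples keep (A1)--(A4) and the planar attractors, and part (ii) covers every $\rho>b/c$.

The second theorem answers Problem 2. It also shows that the modulus $\omega$ above cannot be Lipschitz. Let $\mathcal P_M$ be the set of smooth $\psi$ with $|\psi|\le1$, $|\nabla\psi|\le1$ and $\|D^2\psi\|\le M$ on $\R^2$.

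\begin{maintheorem}\label{B}
Let $F$ be the field \eqref{bvp}. There is a constant $C_0=C_0(a,b,c,r)$ with the following properties.
\begin{enumerate}
\item[(i)] If $\psi\in\mathcal P_M$ and $\rho\ge C_0(1+M^2)$, then $(\ast)_\psi$ has exactly two fixed points $e_\pm$ with $q\neq0$. They are hyperbolic with three-dimensional stable manifolds, and
\[
\R^4=E_-\sqcup W^s(e_-)\sqcup E_0\sqcup W^s(e_+)\sqcup E_+ .
\]
Here $E_\pm$ are nonempty connected open sets in which $x\to\pm\infty$ in finite time. In $E_0$ forward orbits are bounded and $q\to0$ exponentially. If $F_\psi$ is hyperbolically bistable, the four-region property holds.
\item[(ii)] If $C_0\le\rho\le M^2/C_0$, there is a hidden $\psi\in\mathcal P_M$ for which a nonempty open set of forward orbits of $(\ast)_\psi$ is bounded and satisfies $q_1\ge1$ for all time. In particular the conclusions of {\rm(i)} fail. One can take $\psi$ arbitrarily small in $C^1$, and supported arbitrarily near the projection of the unperturbed point $e_+$.
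\end{enumerate}
\end{maintheorem}

Thus the discount rate needed to exclude spurious attractors throughout $\mathcal P_M$ has exact order $M^2$ as $M\to\infty$. The case $\psi=0$ treats the BvP model itself for large $\rho$, without (A5) or (AA). We leave out (A5) for a reason. Appendix A shows that, as used in \cite{N}, it contradicts the other assumptions.

The system $(\ast)$ is conformally symplectic; see \cite{Ar,MS} for such flows and \cite{WL} for the symmetry of their spectra. It is familiar that weak damping turns elliptic orbits of conservative maps into sinks \cite{FGHY}. Complicated dynamics is also known in positively discounted control when the objective may be designed freely \cite{BM}. Here the cost is fixed, only one component of a planar field is perturbed, and the perturbation in Theorem \ref{A} does not depend on $\rho$. We borrow several standard ideas: adjusting a return map by a potential \cite{RR}, rescaling it to a H\'enon-like map \cite{T}, constructing orbits by a fixed point argument on sequences \cite{AA}, and comparing solutions by an indefinite quadratic form \cite{S}. As in \cite{N}, the results concern orbits of $(\ast)$, and we make no claim that these orbits minimize the cost.

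\subsection{Notations and assumptions}

Put $\Delta=\det[\rho I+D_F]$, and let $J_*$ be the Jacobian matrix of $(\ast)$. A fixed point is \emph{nontrivial} if $q\ne0$. If $g=\Delta=0$ and $fg_x\ne0$ at $\tilde z$, substitution shows that
\begin{equation}\label{fixed}
\tilde q=\bigl(-f,\ (\rho+f_x)f/g_x\bigr)(\tilde z)
\end{equation}
makes $(\tilde z,\tilde q)$ a nontrivial fixed point. Let $D_\rho$ be the set where the symmetric part of $\rho I+D_F$ is positive definite. The assumptions of \cite{N} are the following, with (A3) in the equivalent form used in \cite[Lemma 3.1]{N}.
\begin{itemize}
\item[(A1)] The region enclosed by $\gamma^s$ lies in $D_\rho$.
\item[(A2)] The set $\{g=\Delta=0\}$ has exactly two points.
\item[(A3)] $\det J_*<0$ at every nontrivial fixed point.
\item[(A4)] Outside a set $K$, the field $F$ has a positive strict Lyapunov function that tends to infinity with $|z|$.
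\item[(A5)] Outside $K$, the symmetric part of $\rho I+D_F$ is negative definite.
\item[(AA)] There is no non-wandering point of $(\ast)$ over $K\setminus D_\rho$.
\end{itemize}

A planar field is \emph{hyperbolically bistable} if it has a sink $z_*$, an attracting cycle $\gamma^s$ and a repelling cycle $\gamma^u$, all hyperbolic, and every forward orbit off $\gamma^u$ converges to $z_*$ or $\gamma^s$. We do not assume that $(\ast)$ is complete, so tending to infinity includes blow-up. The \emph{entropy} of a system is the supremum of its topological entropies on compact invariant sets.

\section{Proof of Theorem A}

On small scales of space and time, a perturbation of $f$ near the nullcline acts as a potential in a model that is independent of $F$ and $\rho$. We first construct the potential. For $U\in\mathcal U:=C_c^\infty(\{(X,Y):X\ne0\})$, let
\[
\cH_U=\tfrac12P^2+WX-U(X,Y),
\]
where $P,W$ are conjugate to $X,Y$. Hamilton's equations are
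\begin{equation}\label{model}
X'=P,\qquad Y'=X,\qquad P'=U_X-W,\qquad W'=U_Y .
\end{equation}
The \emph{action} of an arc is $\int P\,dX+W\,dY$. Damping changes the energy by a multiple of the action, so we start from a closed orbit of action zero.

\begin{lemma}\label{orbit}
For some $U\in\mathcal U$, the system \eqref{model} has a closed orbit $\Gamma$ of energy $1/2$ and action zero that projects to a simple closed curve. It contains the segment $X=1$, $P=W=0$, $|Y|\le2$, and $U=-1/2$ near the projection of this segment.
\end{lemma}

\begin{proof}
Choose a smooth $T$-periodic function $Y(s)$ with exactly two critical points per period. Require $Y''=\pm1$ near these points, and $Y'=1$ while $Y$ rises through $[-3,3]$. Put $X=Y'$ and $P=X'$. Then $(X,Y)$ is a regular simple closed curve. Choose a smooth periodic $W$, supported where $X<0$, with $\int_0^T(P^2+WX)\,ds=0$.

Along the curve prescribe
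\[
U=\tfrac12P^2+WX-\tfrac12,\qquad \nabla U=(P'+W,\ W').
\]
These data are compatible, because the derivative of the first expression is $(P'+W)X'+W'Y'$. Extend $U$ affinely along normal segments, and cut it off in a thin tubular neighbourhood. The data vanish near the two points where $X=0$, so $U\in\mathcal U$. On the straight segment they are $U=-1/2$ and $\nabla U=0$. Equations \eqref{model} hold by construction.
\end{proof}

Let $I_+=[1,3]$ and $I_-=[-3,-1]$. Fix a smooth function $k$ that vanishes near $0$ and equals $10(\xi\mp2)$ on $I_\pm$. Let $\Sigma$ be a small neighbourhood of $(X,Y,P,W)=(1,0,0,0)$ in $\{Y=0\}$. Denote by $A$ the action of an orbit from $\Sigma$ until its first return.

\begin{lemma}\label{henon}
There is $m\in\R$ such that, for every $\delta>0$, one can choose $U\in\mathcal U$, $\eta>0$ and coordinates $(\alpha,\xi,h)$ on $\Sigma$ with the following properties. The coordinates are affine functions of $(X,P,\cH_U)$, and $h=(\cH_U-\frac12)/\eta$. On $D=[-4,4]^2\times[-1,1]$, the return time is less than $2T$, the return map is $\delta$-close in $C^1$ to
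\[
(\alpha,\xi,h)\longmapsto(\xi,\ -\alpha+k(\xi)+mh,\ h),
\]
and $A/(\eta T)$ is $\delta$-close in $C^1$ to $h$.
\end{lemma}

\begin{proof}
Start from Lemma \ref{orbit}. Near the straight segment use $Y$ as time, and use $\zeta=X-1$, $P$ and $E=\cH_U-\frac12$ as coordinates.

\emph{Step 1: kicks.} Let $G$ be smooth and supported near $0$. Let $\chi\in C_c^\infty(0,1)$ be nonnegative with integral one, and put $\chi_\sigma(Y)=\sigma^{-1}\chi((Y-Y_0)/\sigma)$. Add $X\chi_\sigma(Y)G(\zeta)$ to $U$. Eliminating $W$ by means of the energy gives
\[
\frac{d\zeta}{dY}=\frac PX,\qquad
\frac{dP}{dY}=\frac{P^2/2-E}{X^2}+\chi_\sigma G'(\zeta),\qquad
\frac{dA}{dY}=\frac{P^2/2+E}{X}+\chi_\sigma G(\zeta).
\]
In the time $(Y-Y_0)/\sigma$ these equations are smooth up to $\sigma=0$. Hence, as $\sigma\to0$, the passage across $[Y_0,Y_0+\sigma]$ converges in $C^1$ to the kick
$(\zeta,P,E)\mapsto(\zeta,P+G'(\zeta),E)$, and its action converges in $C^1$ to $G(\zeta)$.

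\emph{Step 2: the linear part.} Let $L$ be the derivative of the return map at $\Gamma$. It preserves $E$, and its $(\zeta,P)$ block $(m_{ij})$ has determinant one. We may assume $m_{12}\ne0$. Indeed, a kick at $Y_0=-1$ with $G=\kappa\zeta^2/2$ near $0$ leaves $\Gamma$ unchanged. The linearized motion along the segment at $E=0$ is $d\zeta/dY=P$, $dP/dY=0$. So in the limit $\sigma\to0$ this kick replaces $m_{12}$ by $(1+\kappa)m_{12}-\kappa m_{22}$, which is nonzero for some $\kappa$. Fix such a modification, and let $L$ refer to it.

The first component of $(L+L^{-1})(\zeta,P,E)$ is $(m_{11}+m_{22})\zeta+mE$ for some $m$. Put $\xi=\zeta/\eta$ and $h=E/\eta$, and let $\eta\alpha$ be the first component of $L^{-1}(\zeta,P,E)$. These are coordinates because $m_{12}\neq0$.

The first variation formula for the action reads $dA=\bar P\,d\bar\zeta-P\,d\zeta+\mathcal T\,dE$, where bars denote values at the return and $\mathcal T$ is the return time. At $\Gamma$ we have $A=0$ and $P=\bar P=0$. Therefore $A$ equals $TE$ plus terms of second order.

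\emph{Step 3: the nonlinear part.} Choose a compactly supported smooth $G$ with
\[
(m_{11}+m_{22})\xi+m_{12}G'(\xi)=k(\xi)\qquad(|\xi|\le4).
\]
Insert a kick with function $\eta^2G(\zeta/\eta)$ at $Y_0=0$. Let first its width and then $\eta$ tend to zero. In the rescaled coordinates, the return map converges in $C^1(D)$ to the kick followed by $L$, which is the stated map. The kick contributes $\eta G(\xi)$ to $A/\eta$, so $A/\eta\to Th$ in $C^1(D)$. The return time tends to $T$.
\end{proof}

We now add damping. For a smooth function $\cH$ and $\epsilon>0$, consider
\begin{equation}\label{damped}
X'=\cH_P,\qquad Y'=\cH_W,\qquad P'=-\cH_X-\epsilon P,\qquad W'=-\cH_Y-\epsilon W .
\end{equation}
The point of the next proposition is that the permitted error in $\cH$ does not shrink with $\epsilon$.

\begin{proposition}\label{robust}
There are $U\in\mathcal U$, a closed ball $B\subset\R^4$ whose projection contains $\operatorname{supp}U$, and $\theta>0$ with the following property. If $\|\cH-\cH_U\|_{C^2(B)}\le\theta$ and $0<\epsilon\le\theta$, then \eqref{damped} has in $B$ a hyperbolic attracting closed orbit, and a compact invariant set of entropy at least $\theta$.
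\end{proposition}

\begin{proof}
Put $h_0=1/(1+|m|)$, and apply Lemma \ref{henon} with a small $\delta\le h_0/2$. Take $B$ so large that its interior contains all the returning arcs from $D$. Define $v=(\alpha,\xi,h)$ by the same affine formulas, with $\cH$ in place of $\cH_U$. Along \eqref{damped} we have the exact identity $\cH'=-\epsilon(PX'+WY')$. The return map and the action depend continuously, in $C^1$, on $(\cH,\epsilon)$. So for small $\theta$ the return map has the form
\begin{equation}\label{return}
v\longmapsto\bigl(\xi+e_1(v),\ -\alpha+k(\xi)+mh+e_2(v),\ h-\epsilon T(h+e_3(v))\bigr),
\end{equation}
with $\|e_i\|_{C^1(D)}\le2\delta$. We may also assume $\epsilon T\le1$ and that return times are less than $2T$.

Near $v=0$, the fixed point equation is
\[
(\alpha-\xi,\ \alpha+\xi-mh,\ -h)=(e_1,e_2,e_3)(v).
\]
The left side is an invertible linear map independent of $\epsilon$. By contraction there is a solution of size $O(\delta)$. The derivative of \eqref{return} there is close to a matrix with eigenvalues $\pm i$ and $1$. It therefore has a real eigenvalue $\nu$ and a nonreal pair $\mu,\bar\mu$.

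Over one period, the flow multiplies the symplectic form by $\kappa=e^{-\epsilon\mathcal T}<1$. Thus the spectrum $\{1,\nu,\mu,\bar\mu\}$ of the monodromy matrix is invariant under $\lambda\mapsto\kappa/\lambda$. This forces $\nu=\kappa$ and $\kappa/\mu=\bar\mu$. Hence $|\mu|^2=\kappa$, and the orbit is hyperbolic and attracting.

For the entropy, fix a sequence of signs $(j_n)_{n\in\mathbb Z}$. On the compact convex product $\prod_n([-4,4]\times I_{j_n}\times[-h_0,h_0])$ define a continuous map by
\begin{align*}
\hat\alpha_n&=\xi_{n-1}+e_1(v_{n-1}),\\
\hat\xi_n&=2j_n+\tfrac1{10}\bigl(\xi_{n+1}+\alpha_n-mh_n-e_2(v_n)\bigr),\\
\hat h_n&=(1-\epsilon T)h_{n-1}-\epsilon Te_3(v_{n-1}).
\end{align*}
We have $|\hat\alpha_n|\le4$, $|\hat\xi_n-2j_n|\le9/10$ and $|\hat h_n|\le h_0$. The Schauder--Tychonoff theorem gives a fixed point, which is an orbit of \eqref{return} with itinerary $(j_n)$. The points whose full orbits stay in these two boxes therefore form a compact invariant set that factors onto the full two-shift. By the variational principle and Abramov's formula, its flow saturation has entropy at least $(\log2)/(2T)$. Decrease $\theta$ below this number.
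\end{proof}

Fix $U$, $B$ and $\theta$. The next lemma places the model inside $(\ast)$.

\begin{lemma}\label{implant}
Let $\cC'\subset\{g=0,\ fg_x\neq0\}$ be compact and let $R>0$. There are $C,\theta'>0$ with the following property. Let $z_0=(x_0,y_0)\in\cC'$, $\gamma=g_x(z_0)$ and $\ell,\tau>0$, and put
\begin{equation}\label{bump}
\psi(x,y)=\frac{\ell^2}{\tau^2f(z_0)}\,U\Bigl(\frac{x-x_0}{\ell},\frac{y-y_0}{\gamma\ell\tau}\Bigr).
\end{equation}
Let $0<\rho\le R$, $|w|\le R$, $q^0=(-f(z_0),w)$ and $d=|[\rho I+D_F(z_0)^T]q^0|$. If
\begin{equation}\label{small}
\tau+\ell/\tau+d\tau^2/\ell\le\theta',
\end{equation}
then $\psi$ is hidden, and $(\ast)_\psi$ has a spurious cycle and a compact invariant set of entropy at least $\theta/\tau$. Their projections and the support of $\psi$ lie in the disc $|z-z_0|<C\ell$.
\end{lemma}

\begin{proof}
In the variables $(z,q-q^0)$, the system $(\ast)_\psi$ has the form \eqref{damped}, with damping $\rho$ and Hamiltonian
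\[
H=\tfrac12q_1^2+q\cdot F_\psi(z)+\rho\,q^0\cdot(z-z_0).
\]
Substitute
\[
x=x_0+\ell X,\quad y=y_0+\gamma\ell\tau Y,\quad q_1=q_1^0+\frac\ell\tau P,\quad q_2=w+\frac{\ell}{\gamma\tau^2}W,\quad t=\tau s .
\]
The symplectic form acquires the constant factor $\ell^2/\tau$. We obtain \eqref{damped} with $\epsilon=\rho\tau$ and $\cH=\tau^2\ell^{-2}H+\text{const}$. Put $\phi(z)=q^0\cdot(F(z)-F(z_0)+\rho(z-z_0))$. Then
\[
\cH-\cH_U=\frac\tau\ell P\,(f(z)-f(z_0))+\frac{\ell\,PU}{\tau f(z_0)}
+W\Bigl(\frac{g(z)}{\gamma\ell}-X\Bigr)+\frac{\tau^2}{\ell^2}\phi(z).
\]
Note that $g(z_0)=\phi(z_0)=0$ and $|\nabla\phi(z_0)|=d$. By Taylor's formula, the four terms have $C^2(B)$ norms
\[
O(\tau),\qquad O(\ell/\tau),\qquad O(\tau+\ell),\qquad O(d\tau^2/\ell+\tau^2),
\]
with constants depending only on $F,\cC',R$. So Proposition \ref{robust} applies when $\theta'$ is small. Returning to the time $t$ divides the entropy by $\tau$. On $B$ we have $q_1=-f(z_0)+O(\ell/\tau)\ne0$. Finally, $g/(\gamma\ell)=X+O(\tau+\ell)$ does not vanish on $\operatorname{supp}U$, so $\psi$ is hidden.
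\end{proof}

\subsection*{Proof of Theorem \ref{A}}
The function \eqref{bump} depends on neither $\rho$ nor $w$. We shall take locally finite sums of such functions with disjoint discs. Such a sum is smooth and hidden, and Lemma \ref{implant} applies in each disc separately.

(i) Choose distinct points $z_j\to\infty$ on $\cC$. Apply the lemma at $z_j$ with $R=j$, $w=0$ and $\ell=\tau^{3/2}$. The left side of \eqref{small} is $O(\tau^{1/2})$, uniformly for $0<\rho\le j$, and \eqref{bump} is $O(\tau)$. Choose $\tau=\tau_j\le1/j$ so small that \eqref{small} holds and \eqref{bump} is smaller than $\varepsilon$ in absolute value. Require also that the discs be disjoint, of radius at most one, and contained in $\mathcal O$. Let $\psi$ be the sum. For any $\rho>0$, every $j\ge\rho$ contributes a spurious cycle and an invariant set of entropy at least $\theta j$.

(ii) Divide $\cC$ into consecutive arcs $\cC_1,\cC_2,\dots$ of length one. If $\Delta(\tilde z)=0$ for some $\tilde z\in\cC_j$, then $-\rho$ is an eigenvalue of $D_F(\tilde z)$. So $\rho$ and the number $|\tilde q_2|$ from \eqref{fixed} are bounded by some $R_j$. Let $C_j,\theta_j'$ be the constants of Lemma \ref{implant} for $\cC_j$ and $R_j$.

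Mark points along $\cC_j$ at spacing $3C_j\ell$, keeping that distance from its ends. Let $\psi_j$ be the sum of the functions \eqref{bump} at the marked points. For small $\ell$ their discs are disjoint, have radius at most one, and lie over the interior of $\cC_j$ in a fixed tubular neighbourhood of $\cC$ inside $\mathcal O$. In particular, discs belonging to different arcs are disjoint.

Suppose that $\Delta(\tilde z)=0$ with $\tilde z\in\cC_j$, and take $w=\tilde q_2$. The quantity $d$ vanishes when $z_0=\tilde z$. Hence $d=O(\ell/\tau)$ at the marked points within distance $\ell/\tau$ of $\tilde z$, and there the left side of \eqref{small} is $O(\tau+\ell/\tau)$. These bounds are uniform in $\tilde z$ and $\rho$. For small $\ell$ there are at least $(3C_j\tau)^{-1}-2$ such points. We can therefore fix $\tau=\tau_j$ so that, for all small $\ell$, every such $\rho$ has at least $N$ spurious cycles and entropy at least $N$.

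With $\tau_j$ fixed, there is $L_j$ independent of $\ell$ such that
\[
|\psi_j|\le L_j\ell^2,\qquad|\nabla\psi_j|\le L_j\ell,\qquad\|D^2\psi_j\|\le L_j .
\]
Thus $|\nabla\psi_j(z)-\nabla\psi_j(z')|\le2L_j\min(\ell,|z-z'|)$. Choose $\ell=\ell_j$ so small that $|\psi_j|+|\nabla\psi_j|<\varepsilon$, and that $2L_js\le2^{-j}\omega(s)$ for $s\le\ell_j$. Since $\omega$ is nondecreasing, $\nabla\psi_j$ has modulus $2^{-j}\omega$. The function $\psi=\sum_j\psi_j$ has the required properties. \qed

\section{Proof of Theorem B}

We now use a different scaling. Put $\lambda=\sqrt{\rho/c}$ and
\[
x=\lambda X,\qquad y=\lambda^3Y,\qquad q_1=\rho\lambda P,\qquad q_2=c\rho^2\lambda W,\qquad s=\rho t .
\]
For the field \eqref{bvp}, the system $(\ast)_\psi$ becomes
\begin{equation}\label{scaled}
\begin{aligned}
X'&=P-\frac{X^3}3+Y+\frac1\rho\Bigl(cX+\frac{\psi-cr}{\lambda}\Bigr),
&\quad Y'&=-\frac1{c\rho}\Bigl(bY+\frac X{\lambda^2}-\frac a{\lambda^3}\Bigr),\\
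P'&=(X^2-1)P+W-\frac{c+\psi_x}{\rho}P,
& W'&=-W+\frac b{c\rho}W-\frac{c+\psi_y}{c\rho^2}P .
\end{aligned}
\end{equation}
Throughout, $\psi\in\mathcal P_M$ and $\rho$ is large. Constants depend only on $a,b,c,r$ unless stated otherwise. The first three lemmas do not use the bound on $D^2\psi$. Set
\[
S=\max(1,|Y|^{1/3},|W|^{1/5}),\qquad R_\pm=\{\pm X>3S,\ \pm P>|X|^3/2\}.
\]

\begin{lemma}\label{escape}
The connected open sets $R_\pm$ are forward invariant, and in them $X\to\pm\infty$ in finite time.
\end{lemma}

\begin{proof}
The estimates are symmetric, so consider the closure of $R_+$. There $X\ge3$, $|Y|\le X^3/27$ and $|W|\le X^5/243$. Hence
\[
X'\ge(7/27-O(1/\rho))P\ge P/5\ge X^3/10 .
\]
On the face $P=X^3/2$,
\[
(P-X^3/2)'\ge X^5\Bigl(\frac14-\frac1{18}-\frac1{243}-\frac1{18}-O(1/\rho)\Bigr)>0 .
\]
Moreover $|Y|'$ and $|W|'$ are at most $CP/\rho^2$, whereas the derivatives of $(X/3)^3$ and $(X/3)^5$ are at least $P/5$. So the field points strictly inward on every face. Since $X'\ge X^3/10$, the maximal time of existence is finite. If $X$ stayed bounded, the other equations would have linear growth and the orbit could be continued. Thus $X\to\infty$.
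\end{proof}

Call a forward orbit \emph{confined} if it never enters $R_+\cup R_-$.

\begin{lemma}\label{bound}
There are constants $L,C$ such that every confined orbit exists for all $s\ge0$ and eventually satisfies $|X|\le L$, $|P|\le L^3$ and $|Y|+|W|\le C/\rho$.
\end{lemma}

\begin{proof}
Let $\nu=\max(|X|,|P|^{1/3})$. We claim that for a large constant $L\ge3$, every point of a confined orbit satisfies
\begin{equation}\label{claim}
\nu\ge LS\quad\Longrightarrow\quad|P|<\nu^3/6 .
\end{equation}
Consider a point with $\nu=\nu_0\ge LS$ and $|P|\ge\nu_0^3/6$. Divide $X,Y,P,W$ by $\nu_0,\nu_0^3,\nu_0^3,\nu_0^5$, and multiply time by $\nu_0^2$. On bounded sets, and up to errors $O(L^{-2})$, the system becomes
\[
X'=P-X^3/3+Y,\qquad P'=X^2P+W,\qquad Y'=W'=0 .
\]
The initial values of $Y,W$ are $O(L^{-3})$, and the entry $1$ in the definition of $S$ becomes $1/\nu_0\le1/L$. The initial $(X,P)$ lies in the compact set $\{\nu=1,\ |P|\ge1/6\}$. By continuous dependence and symmetry, it suffices to show that each solution of
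\[
X'=P-X^3/3,\qquad P'=X^2P,\qquad P(0)>0,
\]
enters the open set $\{X>0,\ P>X^3/2\}$.

Here $P$ is nondecreasing, and $X'\ge P(0)$ while $X\le0$. So $X$ becomes positive and stays positive. As long as $P\le X^3/2$, we have $X^3\ge2P(0)$ and
\[
\bigl(\log(P/X^3)\bigr)'=X^2(2-3P/X^3)\ge X^2/2 .
\]
Hence $\int X^2ds$ is bounded on this time interval. This bounds its length, and it bounds $P$ and $X$ on it. The solution must therefore reach $P>X^3/2$, which proves \eqref{claim}.

Now follow $\mathcal N=\max(L,|X|,|P|^{1/3},L|Y|^{1/3},L|W|^{1/5})$ along a confined orbit, at a time when $\mathcal N>L$. By \eqref{claim}, the entry $|P|^{1/3}$ does not attain the maximum. For the other entries and large $\rho$, \eqref{scaled} gives the following.
\begin{itemize}
\item If $\mathcal N=|X|$, then $|P|<|X|^3/6$ and $|Y|\le|X|^3/27$, so $|X|'\le-|X|^3/10$.
\item If $\mathcal N=L|Y|^{1/3}$, then $|Y|>1$ and $|X|\le L|Y|$, so $|Y|'\le-b|Y|/(2c\rho)$.
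\item If $\mathcal N=L|W|^{1/5}$, then $|W|>1$ and $|P|\le L^3|W|$, so $|W|'\le-|W|/2$.
\end{itemize}
Thus $\mathcal N$ decreases exponentially until it equals $L$, and then stays there. The equations for $Y$ and $W$ now give the last bound.
\end{proof}

\begin{lemma}\label{three}
Let $0<\delta<1/4$. If $\rho\ge\rho_0(\delta)$, then along every confined orbit $(X,P)$ eventually stays within distance $\delta$ of one of the points $(0,0)$, $\pm(1,1/3)$.
\end{lemma}

\begin{proof}
Put $v=P-X^3/3$ and $\Pi(X)=X^4/12-X^6/18$. Under the bounds of Lemma \ref{bound},
\[
X'=v+O(1/\rho),\qquad v'=-v-\Pi_X+O(1/\rho).
\]
For a small constant $\kappa>0$, the function $\mathcal L=v^2/2+\Pi+\kappa v\Pi_X$ then satisfies
\[
\mathcal L'=-v^2+\kappa(v^2\Pi_{XX}-v\Pi_X-\Pi_X^2)+O(1/\rho)\le-\tfrac\kappa2(v^2+\Pi_X^2)+C/\rho .
\]
The zeros of $v^2+\Pi_X^2$ are exactly the three stated points. The speed of $(X,P)$ is bounded. So for large $\rho$, crossing the annulus with radii $\delta/2$ and $\delta$ around any of them lowers $\mathcal L$ by at least some $m(\delta)>0$.

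Choose discs of radius less than $\delta/2$ around the three points, on which $\mathcal L$ differs from its central value by less than $m(\delta)/3$. For large $\rho$, $\mathcal L'$ is at most a negative constant outside these discs. The orbit therefore visits them at arbitrarily late times. If it leaves one and reaches distance $\delta$ from its centre before returning, the next disc it visits has a strictly smaller central value. This can happen at most twice.
\end{proof}

Let $\mathcal B_\pm\subset\R^4$ be the closed convex set where $|(X,P)\mp(1,1/3)|\le\delta$. We use the inertia theorem \cite{OS}: if $G$ is symmetric and $J^TG+GJ$ is negative definite, then $G$ is nonsingular, $J$ has no eigenvalue on the imaginary axis, and $J$ has as many eigenvalues with positive real part as $G$ has negative eigenvalues.

\begin{lemma}\label{saddle}
If $\mu=\delta+(1+M)/\sqrt\rho$ is small enough and $\rho\ge\rho_1(\delta)$, then $\mathcal B_\pm$ contains exactly one fixed point $e_\pm$. It is hyperbolic with one unstable eigenvalue, and $(X,P)=\pm(1,1/3)+O(1/\rho)$ there. Every bounded forward orbit in $\mathcal B_\pm$ converges to $e_\pm$.
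\end{lemma}

\begin{proof}
For $F_\psi$ we have $\Delta=\rho^2(1-X^2+O(1/\rho))$ when $|X|\le2$. So $\Delta$ vanishes at a point of the nullcline with $X=\pm1+O(1/\rho)$. There $Y=O(1/\rho)$, and \eqref{fixed} gives a fixed point with $P=\pm1/3+O(1/\rho)$.

Use the variables $u=(X,P,W)$ and $\eta=y/\lambda$. By \eqref{scaled} and convexity, the difference $(\bar u,\bar\eta)$ of two solutions in $\mathcal B_\pm$ satisfies
\[
\bar u'=A_0\bar u+O(\mu)(|\bar u|+|\bar\eta|),\qquad
\bar\eta'=-\frac{\bar X+b\bar\eta}{c\rho},\qquad
A_0=\begin{pmatrix}-1&1&0\\2/3&0&1\\0&0&-1\end{pmatrix}.
\]
The same holds for solutions of the variational equation. The second derivatives of $\psi$ enter only through terms of size $O(M\lambda/\rho)$.

The eigenvalues of $A_0$ are $-1$ and $(-1\pm\sqrt{11/3})/2$. No two of them sum to zero, so $A_0^TG+GA_0=-I$ has a symmetric solution $G$. It has one negative and two positive eigenvalues. For small $\mu$, the form $\mathcal Q=\bar u^TG\bar u+\frac12bc\rho\,\bar\eta^2$ satisfies
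\begin{equation}\label{form}
\mathcal Q'=-|\bar u|^2-b\bar\eta\bar X-b^2\bar\eta^2+O(\mu)(|\bar u|^2+\bar\eta^2)\le-\tfrac14(|\bar u|^2+b^2\bar\eta^2).
\end{equation}
Applied to the difference of two fixed points, this proves uniqueness. Applied to the linearization, it gives the assertion on eigenvalues by the inertia theorem.

Finally, the velocity of a bounded orbit in $\mathcal B_\pm$ is a bounded solution of the variational equation. By \eqref{form} it is square integrable. Being uniformly continuous, it tends to zero. The limit set therefore consists of fixed points, and equals $\{e_\pm\}$.
\end{proof}

\subsection*{Proof of Theorem \ref{B}(i)}
Fix $\delta$ small and then $C_0$ large, so that all four lemmas apply. Let $E_\pm$ be the set of points whose orbits enter $R_\pm$. It is open. It is connected because each of its points is joined to $R_\pm$ by its orbit.

All other orbits are confined. Each of them either converges to $e_+$ or $e_-$, or eventually satisfies $|X|\le1/4$. Where $|X|\le1/4$, \eqref{scaled} gives
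\begin{equation}\label{decay}
\tfrac12(P^2+W^2)'\le-\tfrac15(P^2+W^2).
\end{equation}
This proves the decomposition. It also shows that $e_\pm$ are the only nontrivial fixed points.

Suppose that $F_\psi$ is hyperbolically bistable, and identify the plane with $\{q=0\}$. By Lemma \ref{three}, the sets $z_*,\gamma^s,\gamma^u$ lie in $|X|\le1/4$. Along them the variational equation is block triangular, and its $q$ block contracts by \eqref{decay}. So $z_*$ and $\gamma^s$ are attractors in $\R^4$, with connected open basins, and $\gamma^u$ is hyperbolic with a three-dimensional stable manifold.

The limit set of a point of $E_0$ is a compact invariant subset of the plane. If it is not contained in $\gamma^u$, it meets one of the two open basins, and the point belongs to that basin. Hence the complement of these basins and of $E_\pm$ is
\[
W^s(e_-)\cup W^s(\gamma^u)\cup W^s(e_+),
\]
which has measure zero. This is the four-region property. \qed

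\subsection*{Proof of Theorem \ref{B}(ii)}
We build a relaxation oscillation around $e_+$. Its fast jumps cross the strip where the perturbation has to vanish.

\emph{Step 1: the perturbation.} Fix a smooth odd function $n$ such that
\[
|n'|\le\tfrac12,\quad n\ge0\text{ on }[0,3],\quad n\le1\text{ on }[0,\infty),\quad n(3)=1,\quad n(12)=-3 .
\]
Put $k_0=\frac23(\xi-b\zeta)$ and $k_1=(1+n'(\xi))(\zeta+n(\xi))$. Let $0<\sigma<1/10$ be a constant, to be fixed below independently of $\rho$. Choose a smooth $\chi:\R\to[0,1]$ that vanishes near $0$ and equals $1$ for $|\xi|\ge\sigma$. By integrating from $\xi=0$ and cutting off, we obtain $\Psi\in C_c^\infty(\{\xi\ne0\})$ with
\[
\Psi_\xi=3\chi(\xi)(k_0-k_1)\qquad\text{for }|\xi|\le12,\ |\zeta|\le2 .
\]

Let $(X_+,\eta_+,P_+,W_+)$ be the point $e_+$ for $\psi=0$, where again $\eta=y/\lambda$. For $0<\ell\le\rho^{-2}$, introduce $(\xi,\zeta,v,w)$ by
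\[
X=X_++\ell(\xi-b\zeta),\quad\eta=\eta_++\ell\zeta,\quad P=P_++\ell(\xi-b\zeta+v),\quad W=W_++\ell w .
\]
The nullcline is $\{\xi=0\}$, so $\psi=\rho\lambda\ell^2\Psi(\xi,\zeta)$ is hidden. In the original variables,
\[
|\psi|\le C_\sigma\rho^{3/2}\ell^2,\qquad|\nabla\psi|\le C_\sigma\rho\ell,\qquad\|D^2\psi\|\le C_\sigma\sqrt\rho .
\]
Hence $\psi\in\mathcal P_M$ when $C_0\le\rho\le M^2/C_0$ and $C_0$ is large. Its $C^1$ norm and the diameter of its support tend to zero with $\ell$.

\emph{Step 2: the equations.} We have $\psi_x=\rho\ell\Psi_\xi$ and $(X_+,P_+)=(1,1/3)+O(1/\rho)$. Subtract the fixed point equations from \eqref{scaled} and divide by $\ell$. For $|\xi|\le12$, $|\zeta|\le2$ and bounded $v,w$, this gives
\begin{align*}
\xi'&=v+O(1/\rho),&\zeta'&=-\xi/(c\rho),\\
v'&=-v+k_0-\tfrac13\Psi_\xi+w+O(1/\rho),&w'&=-w+O(1/\rho).
\end{align*}
The error constants may depend on $\sigma$, but not on $\ell$. The variable $p=v-\zeta-n(\xi)$ satisfies
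\begin{equation}\label{p}
p'=-(1+n'(\xi))p+(1-\chi)(k_0-k_1)+w+O(1/\rho).
\end{equation}

\emph{Step 3: trapping.} Start in the open set $3<\xi<4$, $|\zeta|<1$, $|p|<\sigma$, $|w|<\sigma$. Let $[0,s_*)$ be the maximal interval on which
\[
|\xi|<12,\qquad|\zeta|<2,\qquad|p|<1/10,\qquad|w|<\sigma .
\]
For large $\rho$ we have $|\xi'-\zeta-n(\xi)|\le1/8$ on this interval. So $|\xi|$ cannot reach $12$. The equation for $w$ shows that $|w|$ cannot reach $\sigma$.

If $\zeta\le-3/2$ and $\xi\ge0$, then $\xi'\le-3/8$. Thus on any time interval where $\zeta\le-3/2$, the variable $\xi$ is positive only during an initial part of length at most $32$. Since $\zeta$ decreases only when $\xi>0$, we get $\zeta\ge-3/2-O(1/\rho)$. The symmetric upper bound also holds, so $|\zeta|$ cannot reach $2$.

The orbit can enter the band $|\xi|\le3$ through $\xi=3$ only when $\zeta\le-7/8$. After that, $\zeta$ does not increase while $\xi\ge0$. If $-3\le\xi\le0$ and $\zeta\le-1/2$, then $\xi'\le-3/8$. So if the orbit reaches $\xi=0$, it leaves through $\xi=-3$ within time $8$, during which $\zeta$ changes by $O(1/\rho)$. The same reasoning applies from the other side. Consequently $|\zeta|\ge1/2$ whenever $|\xi|\le3$.

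In the strip $|\xi|\le\sigma$, therefore, $\xi'$ has the sign of $\zeta$ and $|\xi'|\ge1/4$. Each visit to the strip is a crossing of duration at most $8\sigma$. Consecutive crossings have opposite signs of $\zeta$, so they are at least one unit of time apart. By \eqref{p},
\[
|p|'\le-\tfrac12|p|+C\mathbf 1_{\{|\xi|\le\sigma\}}+\sigma+O(1/\rho),
\]
with $C$ independent of $\sigma$. Integration gives $|p|\le C'\sigma+O(1/\rho)$, with $C'$ independent of $\sigma$. Fix $\sigma$ with $C'\sigma<1/20$, and then take $C_0$ large. Now $|p|$ cannot reach $1/10$, and $s_*=\infty$.

These orbits stay in a bounded set on which $P\ge1/4$. Hence $q_1\ge\rho\lambda/4\ge1$ for all time. \qed

\section{Application for Bonhoeffer--van der Pol model}

Take $a=0.7$, $b=0.8$, $c=3$ and $r=0.342$, as in \cite[Section 4]{N}. The sign of $a$ in \eqref{bvp} is the one that gives the abscissa $x_*\approx0.958$ of the fixed point reported there. Put
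\[
V=x^2+9(y-r)^2,\qquad K=\{V\le20\}.
\]

\begin{corollary}\label{cor}
For these parameters, the perturbation in Theorem \ref{A}{\rm(i)} exists, and the one in Theorem \ref{A}{\rm(ii)} can be chosen to work for every $\rho>b/c=4/15$. Both, and also the perturbation in Theorem \ref{B}{\rm(ii)} when $\rho>60$, can be chosen so that:
\begin{enumerate}
\item[(a)] $F_\psi=F$ near $K$, and every forward orbit of $F_\psi$ enters $K$ and stays there;
\item[(b)] {\rm(A4)} holds, {\rm(A2)} and {\rm(A3)} hold for every $\rho>4/15$, and {\rm(A1)} holds for the same rates as for $F$, in particular for all large rates.
\end{enumerate}
\end{corollary}

\begin{proof}
Write $u=y-r$. Along $F$,
\[
\dot V=6\,(x^2-x^4/3-0.8u^2+0.4264u)\le6\,(1.13-0.07V).
\]
Here we used $1.07x^2-x^4/3\le0.86$ and $0.4264u-0.17u^2\le0.27$. Hence $\dot V\le-1$ where $V\ge20$. If $|\psi|\le1/(4+4|x|)$, then along $F_\psi$ we still have $\dot V\le-1/2$ there. If also $\psi$ vanishes near $K$, we obtain (a) and (A4). All cycles and the regions they enclose lie in the ellipse $K$, so (A1) is unaffected.

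Let $\beta=b/c$ and $\rho>\beta$. The equation $\Delta=0$ reads
\begin{equation}\label{roots}
x^2=1+\frac1c\Bigl(\rho+\frac1{\rho-\beta}\Bigr)\ge1+\frac{2+\beta}c>1.3^2 .
\end{equation}
This proves (A2). On the nullcline, $f=3(0.533-x/4-x^3/3)$, so $xf<0$ for $|x|\ge1.3$. Formula \eqref{det} below gives $\det J_*=2b(\rho-\beta)xf<0$, which is (A3). Hidden perturbations preserve both conditions.

Apply Theorem \ref{A} with $\cC=\{g=0,\ x\le-1.3\}$, $\mathcal O=\{V>30\}$ and $\varepsilon\le1/(4+4|x|)$. On $\cC$ we have $fg_x\neq0$ and $y\ge2.5$, hence $V>40$. By \eqref{roots}, $\Delta$ has a zero on $\cC$ for every $\rho>\beta$.

Finally, if $\rho>60$, then \eqref{roots} gives $x^2>20$ at $e_+$. So the perturbation in Theorem \ref{B}(ii) can also be taken small and supported outside $K$.
\end{proof}

\begin{remark}
Taking $\omega(s)=\kappa s^\alpha$, with $0<\alpha<1$ and $\kappa$ small, makes the second perturbation arbitrarily small in $C^{1,\alpha}$. It destroys the four-region property at the rate $\rho=2.5$ used in the simulations of \cite{N}, and at every larger rate. By Theorem \ref{B}(i), no perturbation in any class $\mathcal P_M$ can produce spurious cycles at all large rates.
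\end{remark}

\begin{remark}
Two limits of the results should be noted. We have not computed $C_0$, so Theorem \ref{B} does not settle the unperturbed model at $\rho=2.5$. Also, bistability of the planar model is taken as known in \cite{N}, and we do not prove it or the hyperbolicity of the cycles. Hyperbolic bistability is a hypothesis only of the last sentence of Theorem \ref{B}(i).
\end{remark}

\appendix
\section{The assumption (A5)}

The argument of \cite{N} treats $K$ as bounded, and the two points in (A2) as projections of nontrivial fixed points. We show that the assumptions then cannot all hold.

A $2\times2$ matrix with definite symmetric part has positive determinant. So (A5) implies that $Z=\{\Delta\le0\}$ lies in $K\setminus D_\rho$. Read literally, (AA) already excludes the two nontrivial fixed points. Even if these are exempted, (AA) implies that $F$ has no zero in $Z$, and the following obstruction applies.

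\begin{proposition}
Suppose that $Z$ is bounded and contains no zero of $F$. Suppose that {\rm(A2)} holds and that both its points are projections of nontrivial fixed points. Then {\rm(A3)} fails.
\end{proposition}

\begin{proof}
Write $(\pi_1,\pi_2)=[\rho I+D_F^T]q$. Then $\det J_*$ is the Jacobian determinant of $(f+q_1,g,\pi_1,\pi_2)$, and
\[
(\rho+g_y)\pi_1-g_x\pi_2=\Delta q_1 .
\]
Consider a nontrivial fixed point. If $g_x=\rho+g_y=0$ there, the $q_2$ column vanishes and (A3) fails. Otherwise, use the identity to replace one of the last two rows by $d(\Delta q_1)$, and expand along the $q_2$ column. Since $\Delta=0$ and $q_1=-f$, this gives
\begin{equation}\label{det}
\det J_*=\det\begin{pmatrix}f_x&f_y&1\\g_x&g_y&0\\q_1\Delta_x&q_1\Delta_y&0\end{pmatrix}
=f\,(\Delta_xg_y-\Delta_yg_x).
\end{equation}
At this point the right side is the Jacobian determinant of the planar map $G=(f\Delta,g)$.

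Let $\Omega$ be a bounded open neighbourhood of $Z$ with $F\ne0$ on its closure. Since $\Delta>0$ on $\partial\Omega$, the linear homotopy from $G$ to $F$ has no zero there. Thus $\deg(G,\Omega,0)=\deg(F,\Omega,0)=0$. The zeros of $G$ in $\Omega$ are exactly the two points in (A2). By \eqref{det}, assumption (A3) would make the degree $-2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ar} M.-C. Arnaud, \emph{Conformally symplectic dynamics}, arXiv:2603.00758.
\bibitem{AA} S. Aubry and G. Abramovici, \emph{Chaotic trajectories in the standard map. The concept of anti-integrability}, Physica D 43 (1990), 199--219.
\bibitem{BM} M. Boldrin and L. Montrucchio, \emph{On the indeterminacy of capital accumulation paths}, J. Econom. Theory 40 (1986), 26--39.
\bibitem{FGHY} U. Feudel, C. Grebogi, B. R. Hunt and J. A. Yorke, \emph{Map with more than 100 coexisting low-period periodic attractors}, Phys. Rev. E 54 (1996), 71--81.
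\bibitem{MS} S. Mar\`o and A. Sorrentino, \emph{Aubry--Mather theory for conformally symplectic systems}, Comm. Math. Phys. 354 (2017), 775--808.
\bibitem{N} F. Nakamura, \emph{Asymptotically stable control problems by infinite horizon optimal control with negative discounting}, arXiv:2006.00145.
\bibitem{OS} A. Ostrowski and H. Schneider, \emph{Some theorems on the inertia of general matrices}, J. Math. Anal. Appl. 4 (1962), 72--84.
\bibitem{RR} L. Rifford and R. O. Ruggiero, \emph{Generic properties of closed orbits of Hamiltonian flows from Ma\~n\'e's viewpoint}, Int. Math. Res. Not. (2012), 5246--5265.
\bibitem{S} R. A. Smith, \emph{Existence of periodic orbits of autonomous ordinary differential equations}, Proc. Roy. Soc. Edinburgh Sect. A 85 (1980), 153--172.
\bibitem{T} D. Turaev, \emph{Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps}, Nonlinearity 16 (2003), 123--135.
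\bibitem{WL} M. P. Wojtkowski and C. Liverani, \emph{Conformally symplectic dynamics and symmetry of the Lyapunov spectrum}, Comm. Math. Phys. 194 (1998), 47--60.
\end{thebibliography}
\end{document}
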